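# Probabilistically Exact Convexification Is Equivalent to Approximate Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex formulations of mixed-integer quadratic optimization with indicators that are built before the data are seen and return the exact optimal value with high probability. Fattahi and Gómez introduced this idea and realized it, through inner approximations, for banded matrices and independent data with mass near zero. We determine, for arbitrary matrices, when it can be realized by valid semidefinite relaxations. Polynomial-size relaxations that are exact with high probability for data with bounded conditional densities exist *if and only if* the convex hull can be approximated within $\epsilon$ in size polynomial in the dimension and $1/\epsilon$. Exactness then holds simultaneously over any family of regularization vectors of fixed dimension, such as a whole regularization path, and the data may be dependent and heavy-tailed. The result applies to Stieltjes matrices on arbitrary graphs and to bounded-treewidth matrices with a fixed-rank term. The same equivalence holds for 0/1 polytopes. Our main tool is a lift-and-project operator that branches on hash values, using hash functions whose collision bound has a polynomial-size sum-of-squares proof.

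## 1 Introduction

For a positive definite matrix $Q\in\mathbb R^{n\times n}$, consider the problem

$$\min_{(t,x,z)\in\mathcal P}\ t+\alpha^\top x+\beta^\top z,\tag{1}$$

$$\mathcal P:=\{(t,x,z)\in\mathbb R\times\mathbb R^n\times\{0,1\}^n:\ t\ge x^\top Qx,\ \ x_i(1-z_i)=0\ \ \forall i\}.$$

In sparse inference, $Q$ describes the model, $\alpha$ holds the observations, and $\beta$ is a penalty tuned by the user. In the standard spatio-temporal models, $Q$ is a positive diagonal matrix plus a graph Laplacian. It is therefore a *Stieltjes* matrix, meaning that its off-diagonal entries are nonpositive. The graph is a path for a time series, but a grid or an irregular network for spatial data.

A compact description of $\operatorname{conv}(\mathcal P)$ turns (1) into a convex problem for all $(\alpha,\beta)$ at once, but few matrices are known to have one. Fattahi and Gómez [11] proposed to require exactness only with high probability over $\alpha$. They achieved this in polynomial size for banded $Q$. Their construction needs the data to be frequently close to zero, which forces runs of zeros in the optimal support and cuts the problem into short pieces.

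This leaves the basic question about their notion open: *which matrices admit small formulations that are exact with high probability?* We answer it for semidefinite relaxations and data with bounded conditional densities. The answer is a deterministic property of $Q$: the convex hull must have a fully polynomial approximation scheme. In one direction, we convert any approximate relaxation, used as a black box, into one whose gap is exactly zero with high probability. In the other, we turn relaxations that succeed on half of the data into a worst-case approximation.

Proofs not given in the text are in the appendix.

## 2 Probabilistically Exact and Approximate Relaxations

Throughout, $n\ge2$ and $\kappa:=\max\{\lambda_{\max}(Q),1/\lambda_{\min}(Q)\}$. As in [11], put

$$h_{\mathcal C}(\alpha,\beta):=\inf\{t+\alpha^\top x+\beta^\top z:(t,x,z)\in\mathcal C\}.$$

A set has *size* at most $s$ if it is a projection of a set defined by linear equations and one linear matrix inequality of order $s$. Linear and second-order cone constraints can be placed in diagonal blocks.

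**Definition 1 (Approximate and probabilistically exact relaxations).** A *relaxation* is a convex set $\mathcal K\supseteq\mathcal P$. It is an *$\epsilon$-relaxation* if $h_{\mathcal K}\ge h_{\mathcal P}-\epsilon$ on $[-1,1]^n\times\mathbb R^n$. A convex set $\mathcal K$ is *$(\mu,\Gamma,\delta)$-exact* if

$$\mathbb P_{\alpha\sim\mu}\big(h_{\mathcal K}(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)\text{ for all }\beta\in\Gamma\big)\ge1-\delta .$$

The last condition is that of [11], where it is imposed on subsets of $\operatorname{conv}(\mathcal P)$. We impose it on relaxations, which give valid lower bounds even when exactness fails. Proposition 5 shows that this change is necessary for our theorem.

**Definition 2 (Smooth measures).** Let $\phi\ge1$. A probability measure on $\mathbb R^n$ is *$\phi$-smooth* if each coordinate, conditioned on all the others, has a density bounded by $\phi$. A *$\phi$-smooth objective* is a random pair $(\alpha,\beta)\in[-1,1]^n\times\mathbb R^n_+$ in which the law of $\alpha$ given $\beta$ is $\phi$-smooth.

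For example, an arbitrary random signal plus independent coordinatewise noise of density at most $\phi$ is $\phi$-smooth.

## 3 The Equivalence and Its Applications

**Theorem 1 (Probabilistic exactness equals approximability).** *For any class of positive definite matrices, the following are equivalent. All polynomial bounds are uniform over the class.*

- *(a) For every $\epsilon\in(0,1]$, there is an $\epsilon$-relaxation of size $\operatorname{poly}(n,\kappa,1/\epsilon)$.*
- *(b) For every $\phi$-smooth objective, some relaxation of size $\operatorname{poly}(n,\kappa,\phi)$, which may depend on its law, attains the optimal value of (1) with probability at least $1/2$.*
- *(c) Fix any $k\ge0$ and $q>0$. For all $\phi,M\ge1$ and $\delta\in(0,1]$, there is a single relaxation of size $\operatorname{poly}(n,\kappa,\phi,M,1/\delta)$ that is $(\mu,\Gamma,\delta)$-exact for every $\phi$-smooth $\mu$ with $\max_i\mathbb E|\alpha_i|^q\le M$ and every affine subspace $\Gamma$ of dimension at most $k$.*

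*In (c), one can also ensure that, on the event of probability $1-\delta$, every minimizer over the relaxation is a convex combination of optimal solutions of (1).*

The case $k=1$ covers the entire path $\beta=\theta\mathbf 1$, including its breakpoints and arbitrarily small $\theta$. Condition (a) is often easy to verify.

**Corollary 1 (Structured matrices).** *Statement (c) holds for:*

1. *all Stieltjes matrices;*
2. *all matrices $Q_0+FF^\top$, where $Q_0\succeq0$ has a support graph of fixed treewidth and $F$ has a fixed number of columns.*

The mechanism is not specific to quadratics.

**Theorem 2 (0/1 polytopes).** *For any class of nonempty sets $\mathcal Z\subseteq\{0,1\}^n$, the following are equivalent.*

- *(a) There are convex sets containing $\mathcal Z$, of size $\operatorname{poly}(n,1/\epsilon)$, that give $\min_{z\in\mathcal Z}\beta^\top z$ within $\epsilon$ for all $\beta\in[-1,1]^n$.*
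- *(b) There are convex sets containing $\mathcal Z$, of size $\operatorname{poly}(n,\phi,1/\delta)$, that give this minimum exactly with probability at least $1-\delta$ under every $\phi$-smooth law of $\beta\in[-1,1]^n$.*

*Comparison with existing results.* The closest result is that of Fattahi and Gómez [11]. It requires fixed bandwidth, constant spectral bounds, penalties that vanish or are bounded away from zero, and frequent "barriers" in the data, which they establish for independent coordinates with mass near zero. The exponent of their size bound depends on these constants. Corollary 1 needs none of these assumptions, and its exponent depends only on $k$, $q$, and, in case 2, the treewidth and rank. It does not contain their theorem, which allows atoms in $\mu$, is uniform over a shifted orthant of penalties, and uses only second-order cones. Our exponents are large, and we make no claim of practical efficiency.

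Choi et al. [8] give exact formulations for low-rank and tree structures, and Liu et al. [19] give strong formulations for Stieltjes matrices. For wider classes of sparse matrices, [6, 8, 14] obtain approximations with a positive error. Bhathena et al. [5] use a margin condition to obtain an exact algorithm, rather than a data-independent formulation.

Theorem 2 is a counterpart, for formulations, of the theorem of Beier and Vöcking [4] that smoothed polynomial time is equivalent to randomized pseudopolynomial time. Like them, we use the fact that randomness isolates the optimum (see also [13]). An algorithm can then round the costs and check its answer. A fixed convex set cannot, and isolation alone does not close its gap. Makarychev et al. [21] prove exactness on multiplicatively stable instances for relaxations with a special rounding scheme. We need no rounding scheme and only an inverse-polynomial additive margin.

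### 3.1 Key Idea: Disjunctions over Hash Values

Fix an objective and let

$$\ell(t,x,z):=t+\alpha^\top x+\beta^\top z-h_{\mathcal P}(\alpha,\beta).$$

A relaxation is exact when $\ell\ge0$ on it. For $v\in\{0,1\}^n$, let $d_v(z):=\|z-v\|_1$, which is affine on $[0,1]^n$. Suppose that the optimal support $v$ beats all others by $2n\epsilon$. We will see that an $\epsilon$-relaxation, intersected with the perspective relaxation, satisfies

$$\ell\ge\epsilon(2d_v-1)\qquad\text{and}\qquad\ell\ge-Ld_v\tag{2}$$

for some $L=\operatorname{poly}(n,\kappa)$. Thus $\ell\ge0$ when $d_v=0$ or $d_v\ge1/2$. In between, $\ell$ may be negative, however small $\epsilon$ is.

A point of the true hull splits into a part with $z=v$ and a part with $d_v\ge1$, and (2) handles both. We cannot impose this disjunction for all $2^n$ candidates $v$. Instead, we split according to a hash value $Hz$ with logarithmically many bits. Every class other than that of $v$ has $d_v\ge1$. On average over $H$, the class of $v$ retains only a small fraction $\eta$ of the remaining mass. The first inequality in (2) then gains about $\epsilon d_v$, while the second loses at most $\eta Ld_v$.

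The difficulty is that a point of a relaxation is not a true mixture, so it need not obey the collision bound. We need a hash family for which this bound follows from one small semidefinite constraint.

### 3.2 Hash Families with Short Certificates

Identify $\{0,1\}^n$ with $\mathbb F_2^n$, and let $\chi_a(z):=(-1)^{a\cdot z}$. We use Fourier-sparse sums of squares, as in [10].

**Definition 3 (Certificate cost).** For $\mathcal F\subseteq\mathbb F_2^n$, let $\Sigma(\mathcal F)$ be the cone of sums of squares of functions in $\operatorname{span}\{\chi_a:a\in\mathcal F\}$. The *cost* $\sigma(f)$ is the least $|\mathcal F|$ with $f\in\Sigma(\mathcal F)$.

The following rules are immediate.

- Cost is subadditive under nonnegative combinations and submultiplicative under products.
- Cost does not increase under composition with an $\mathbb F_2$-linear map.
- A nonnegative function of $j$ parities has cost at most $2^j$, as one sees by taking its square root.
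- Each cone $\Sigma(\mathcal F)$ is invariant under the translations $z\mapsto z\oplus v$.

**Proposition 1 (Certified hashing).** *For every $\eta\in(0,1/2]$, there is a multiset $\mathcal H$ of linear maps $\mathbb F_2^n\to\mathbb F_2^T$ with the following property. If $c(z)$ is the fraction of $H\in\mathcal H$ with $Hz=0$, then*

$$|\mathcal H|,\quad 2^T,\quad \sigma\big(z_i(\eta-c(z))\big)\ \le\ (n/\eta)^{O(1)}\qquad\forall i\in[n].$$

The construction alternates two operations on codes. For a linear map $C:\mathbb F_2^n\to\mathbb F_2^m$, let $w_C(z)$ be the fraction of ones in $Cz$. Call $C$ an *$(n,m,\theta,s)$-code*, where $s\ge1$, if $\sigma(w_C-\theta z_i)\le s$ for all $i$.

**Lemma 1 (Tensoring).** *If $C$ is an $(n,m,\frac13,s)$-code, then $C\otimes C$ is an $(n^2,m^2,\frac19,(m+1)s)$-code.*

**Lemma 2 (Expander walks).** *Let $C$ be an $(n,m,\frac19,s)$-code with $m$ a perfect square, and let $\xi:=1-7/288$. For every $\tau\ge1$, there are $m\,64^\tau$ linear maps $\mathbb F_2^n\to\mathbb F_2^{2\tau+1}$ such that the fraction $c_\tau(z)$ of them vanishing at $z$ satisfies*

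$$\sigma\big(z_i(\xi^\tau-c_\tau)\big)\le s\,m^2\,16^{\tau+1}\qquad\forall i\in[n].$$

Hashing along expander walks is due to Naor and Naor [23]. Tensoring alternates with distance amplification in Meir [22], and sum-of-squares distance certificates for expander codes appear in [17]. What we need in addition is a polynomial bound on the total cost. Each round multiplies the cost by a power of the current length. Since the length is roughly squared in each round, the product stays polynomial.

### 3.3 Compact SDP Representation

Let $\mathcal K\subseteq\mathbb R^d\times[0,1]^n$ be nonempty and of size $s$. Let $\widehat{\mathcal K}$ be the convex cone of pairs $(\lambda,p)$, $\lambda\ge0$, obtained by multiplying all constant terms in its description by $\lambda$. If $\lambda>0$, then $p/\lambda\in\mathcal K$. If $\lambda=0$, then $p$ is a recession direction of $\mathcal K$. Hence every affine inequality valid on $\mathcal K$ holds on $\widehat{\mathcal K}$ in homogenized form.

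Take $\mathcal H$ from Proposition 1. Write $Z$ for the argument of functions on $\{0,1\}^n$, and let $e_{H,u}(Z)$ be the indicator of $HZ=u$.

**Lemma 3 (A common certificate space).** *There is a set $\mathcal F$ with $|\mathcal F|\le(n/\eta)^{O(1)}$ such that $\Sigma(\mathcal F)$ contains, for all $H\in\mathcal H$, $u\in\mathbb F_2^T$ and $i\in[n]$, the functions*

$$e_{H,u}Z_i,\qquad e_{H,u}(1-Z_i),\qquad Z_i(\eta-c),\qquad e_{H,u}\,(\|Z\|_1-1)\ \text{ if }u\ne0.$$

A *pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on $\operatorname{span}\{\chi_{a+b}:a,b\in\mathcal F\}$ with $\tilde{\mathbb E}[1]=1$ and $(\tilde{\mathbb E}[\chi_{a+b}])_{a,b\in\mathcal F}\succeq0$. It is nonnegative on $\Sigma(\mathcal F)$. The following operator is in the spirit of [3, 20], with hash values in place of coordinates.

**Definition 4 (Hash lift).** The set $\mathcal L_\eta(\mathcal K)$ consists of all $p$ for which there are a pseudoexpectation $\tilde{\mathbb E}$ and vectors $p^{H,u}$, with last $n$ coordinates $z^{H,u}$, such that

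$$p=\sum_{u}p^{H,u},\qquad\big(\tilde{\mathbb E}[e_{H,u}],\,p^{H,u}\big)\in\widehat{\mathcal K},\qquad z_i^{H,u}=\tilde{\mathbb E}[e_{H,u}Z_i]\qquad\forall H,u,i.$$

**Theorem 3 (The hash lift closes the gap).** *The set $\mathcal L_\eta(\mathcal K)$ has size $s(n/\eta)^{O(1)}$, lies in $\mathcal K$, and contains every point of $\mathcal K$ with binary $z$. If an affine function $\ell$ satisfies (2) on $\mathcal K$ for some $v\in\{0,1\}^n$ and $\epsilon,L>0$, then*

$$\ell\ge\big(\epsilon-\eta(L+\epsilon)\big)\,d_v\quad\text{on }\mathcal L_\eta(\mathcal K).$$

*Proof.* The size bound is clear. Summing the cone constraints over $u$ gives $p\in\mathcal K$. If $p\in\mathcal K$ has binary $z$, let $\tilde{\mathbb E}$ be evaluation at $z$ and put $p^{H,u}=e_{H,u}(z)\,p$.

Now let $p\in\mathcal L_\eta(\mathcal K)$. Translating the functions in Lemma 3 by $v$ gives

$$\tilde{\mathbb E}[e_{H,u}(d_v-1)]\ge0\ \ \text{ for }u\ne Hv,\qquad\frac1{|\mathcal H|}\sum_H\tilde{\mathbb E}[e_{H,Hv}\,d_v]\le\eta\,\tilde{\mathbb E}[d_v].\tag{3}$$

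The homogenized value of $d_v$ on the piece $(H,u)$ is $\tilde{\mathbb E}[e_{H,u}d_v]$. For $u\ne Hv$, the first inequalities in (2) and (3) show that this piece contributes at least $\epsilon\tilde{\mathbb E}[e_{H,u}d_v]$ to $\ell(p)$. For $u=Hv$, it contributes at least $-L\tilde{\mathbb E}[e_{H,u}d_v]$. Therefore

$$\ell(p)\ge\epsilon\,\tilde{\mathbb E}[d_v]-(L+\epsilon)\,\tilde{\mathbb E}[e_{H,Hv}\,d_v].$$

Average over $H$, apply (3), and use $\tilde{\mathbb E}[d_v]=d_v(z)$. ∎

We return to $\mathcal P$. Put

$$B:=\kappa n,\qquad R:=2\kappa^2n,\qquad L:=\kappa R^2,\qquad\Theta:=[-1,1]^n\times[0,B]^n,$$

and let $\bar\beta$ be the projection of $\beta$ onto $[0,B]^n$. The perspective relaxation, of size $O(n)$, is

$$\mathcal K_0:=\Big\{(t,x,z):\ z\in[0,1]^n,\ \ t\ge x^\top(Q-\kappa^{-1}I)x+\kappa^{-1}\sum_ix_i^2/z_i\Big\},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 4 (Basic bounds).**

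1. *For $(\alpha,\beta)\in\Theta$ and every $v\in\{0,1\}^n$, we have $\ell\ge-Ld_v$ on $\mathcal K_0$.*
2. *Let $\|\alpha\|_\infty\le1$, and let $\mathcal K$ be a relaxation on which $z\in[0,1]^n$. Its gap at $(\alpha,\beta)$ is at most its gap at $(\alpha,\bar\beta)$. If the latter is zero, every minimizer over $\mathcal K$ for $\beta$ is also one for $\bar\beta$.*

Uniformity over $\Gamma$ requires us to handle ties. For a support $S\subseteq[n]$, identified with its indicator vector, the best objective value is

$$f_S(\alpha,\beta):=-\tfrac14\alpha_S^\top Q_{SS}^{-1}\alpha_S+\sum_{i\in S}\beta_i.$$

Let $\mathcal N_\gamma(\alpha,\beta):=\{S:f_S\le h_{\mathcal P}+\gamma\}$ be the set of near-optimal supports.

**Theorem 4 (Exactness with few near-optimal supports).** *Suppose that there is an $\epsilon$-relaxation of size $s$, with $\epsilon\le1$, and let $N\ge1$. Then there is a relaxation $\mathcal R\subseteq\mathcal K_0$ of size $s(2n)^N(n\kappa/\epsilon)^{O(1)}$ that is exact at every $(\alpha,\beta)\in\Theta$ with $|\mathcal N_{2n\epsilon}(\alpha,\beta)|\le N$. For these objectives, all minimizers over $\mathcal R$ lie in $\operatorname{conv}(\mathcal P)$.*

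### 3.4 Smooth Measures Produce Few Near-Optimal Supports

**Proposition 2 (Uniform isolation).** *For every $k\ge0$, there are constants $N_k,C_k$ such that, for every $\phi$-smooth $\mu$, every affine subspace $\Gamma$ of dimension at most $k$, and every $\gamma\in(0,\frac12]$,*

$$\mathbb P_{\alpha\sim\mu}\Big(\|\alpha\|_\infty\le1\ \text{ and }\ |\mathcal N_\gamma(\alpha,\bar\beta)|>N_k\text{ for some }\beta\in\Gamma\Big)\le(n\kappa\phi)^{C_k}\gamma.$$

The usual isolation lemmas do not apply, because $f_S$ is quadratic in $\alpha$ and ties along $\Gamma$ are unavoidable. The proof uses complementarity between a solution and its gradient. Many near-optimal solutions must either span a large simplex or contain a tight cluster, and both events are very unlikely.

### 3.5 From Probabilistic Exactness to Approximation

The converse rests on the fact that relaxations built for different distributions can be intersected.

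**Proposition 3 (Boosting).** *Let $\phi$ be a positive integer. Suppose that every $\phi$-smooth objective admits a relaxation of size $s\ge1$ that is exact with probability at least $1/2$. Then there is a $(4\kappa n/\phi)$-relaxation of size $O(sn\log(n\kappa\phi))$.*

### 3.6 Structured Matrices and Limits of the Equivalence

Corollary 1 follows from Theorem 1 and the next proposition. Its proof uses standard discretizations for bounded treewidth [6, 7] and for submodular functions [2, 16].

**Proposition 4 (Approximable classes).** *Both classes in Corollary 1 satisfy condition (a) of Theorem 1.*

Finally, statement (c) cannot be strengthened to worst-case exactness, to a shifted orthant of penalties, or to inner convexifications.

**Proposition 5 (Limits).** *There is an infinite class of matrices with $\kappa\le2$ that satisfies (a), and for which each of the following has size $2^{\Omega(n^{1/13})}$:*

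1. *every $(\mu,[\frac1{32},\infty)^n,\frac12)$-exact relaxation, where $\mu$ is uniform on $[\frac12,1]^n$, and in particular $\operatorname{conv}(\mathcal P)$;*
2. *every closed convex subset of $\operatorname{conv}(\mathcal P)$ that is $(\mu',\{\frac1{32}\mathbf 1\},\frac12)$-exact, for a certain $8$-smooth measure $\mu'$ on $[0,1]^n$.*

We do not know whether Theorem 1 holds with second-order cone formulations in place of semidefinite ones.

## References

1. N. Alon, J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
2. F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 2019.
3. E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.*, 1993.
4. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
5. A. Bhathena, S. Fattahi, A. Gómez, S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.
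6. D. Bienstock, T. Chen. Solving convex QPs with structured sparsity under indicator conditions. Preprint, 2024.
7. D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 2018.
8. S. Choi, S. Fattahi, S. Han, A. Gómez, L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815.
9. S. Ceria, J. Soares. Convex programming for disjunctive convex optimization. *Math. Program.*, 1999.
10. H. Fawzi, J. Saunderson, P. Parrilo. Sparse sum-of-squares certificates on finite abelian groups. arXiv:1503.01207.
11. S. Fattahi, A. Gómez. Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.
12. S. Fiorini, S. Massar, S. Pokutta, H. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
13. M. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
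14. A. Gómez, S. Han, L. Lozano. Real-time solution of quadratic optimization problems with banded matrices and indicator variables. Preprint, 2024.
15. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
16. H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 2003.
17. F. Jeronimo, S. Srivastava, M. Tulsiani. List decoding of Tanner and expander amplified codes from distance certificates. arXiv:2311.02263.
18. J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
19. P. Liu, A. Atamtürk, A. Gómez, S. Küçükyavuz. Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators. arXiv:2404.04236.
20. L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1991.
21. K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. *SODA*, 2014.
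22. O. Meir. Combinatorial construction of locally testable codes. *SIAM J. Comput.*, 2009.
23. J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
24. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

## A Proofs

### A.1 Proof of Lemma 1

View $z$ as an $n\times n$ matrix, so that its codeword is $CzC^\top$. Then

$$w_{C\otimes C}(z)-\frac{z_{ij}}9=\frac1m\sum_{r=1}^m\Big[w_C\big((Cz)_{r,\cdot}\big)-\frac{(Cz)_{rj}}3\Big]+\frac13\Big[w_C(z_{\cdot,j})-\frac{z_{ij}}3\Big].$$

Each of the $m+1$ brackets is a function of cost at most $s$ composed with a linear map. ∎

### A.2 Proof of Lemma 2

For every perfect square $m$, there is an explicit $8$-regular multigraph on $[m]$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Margulis, Gabber–Galil; see [15, Theorem 8.2]). Its transition matrix $W$ therefore satisfies

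$$D:=\tfrac{25}{32}I+\tfrac7{32m}\mathbf 1\mathbf 1^\top-W^2\succeq0.$$

To each walk $r_0,\dots,r_{2\tau}$, associate the map $z\mapsto((Cz)_{r_0},\dots,(Cz)_{r_{2\tau}})$. There are $m\,64^\tau$ such walks.

Regard $\pi:=\mathbf 1-Cz$ as a real $0/1$ vector. Put $\Pi:=\operatorname{Diag}(\pi)$, $u_0:=\pi$ and $u_{l+1}:=\Pi Wu_l$. Since $\Pi^2=\Pi$,

$$\|u_l\|^2=\mathbf 1^\top\Pi(W\Pi)^{2l}\mathbf 1=m\,c_l.$$

We have $\pi^\top u_l=\mathbf 1^\top u_l$ and $\|\pi\|^2=m(1-w_C)$. Lagrange's identity for $\|\pi\|^2\|u_l\|^2-(\pi^\top u_l)^2$ then gives

$$\big(1-\tfrac7{32}w_C\big)\|u_l\|^2-\|u_{l+1}\|^2=\|(I-\Pi)Wu_l\|^2+\|D^{1/2}u_l\|^2+\frac7{32m}\sum_{a<b}(\pi_au_{l,b}-\pi_bu_{l,a})^2.$$

Call the right side $mG_l$. Every function squared there, and every entry of $u_l$, is a linear combination of products of the $\pi_r$ over a walk with $l+1$ vertices and at most one further vertex. These products involve at most $m8^l\cdot m\cdot2^{l+2}$ characters in total. Hence $\sigma(G_l),\sigma(c_l)\le4m^216^l$. It follows that

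$$z_i(\xi c_l-c_{l+1})=z_iG_l+\tfrac7{32}\,z_i\big(w_C-\tfrac{z_i}9\big)c_l$$

has cost at most $16sm^216^l$. Also, $z_i(1-c_0)=z_iw_C$ has cost at most $4m$. Now sum these costs in the identity

$$z_i(\xi^\tau-c_\tau)=\xi^\tau z_i(1-c_0)+\sum_{l<\tau}\xi^{\tau-1-l}z_i(\xi c_l-c_{l+1}).\qquad∎$$

### A.3 Proof of Proposition 1

Fix a constant $\tau_0$ with $\xi^{\tau_0}\le\frac13$. Given an $(n,m,\frac13,s)$-code, apply Lemma 1 and then Lemma 2 with $\tau=\tau_0$. Let $C'$ be the code that lists all parities $a\cdot Hz$, where $H$ runs over the resulting maps and $a\in\mathbb F_2^{2\tau_0+1}$. Then $w_{C'}=(1-c_{\tau_0})/2$, so

$$w_{C'}-\tfrac{z_i}3=(1-z_i)w_{C'}+\tfrac12z_i\big(\tfrac13-\xi^{\tau_0}\big)+\tfrac12z_i(\xi^{\tau_0}-c_{\tau_0}).$$

Thus $C'$ is an $(n^2,m',\frac13,s')$-code with $m'\le Km^2$ and $s'\le Km^5s$, for an absolute constant $K\ge1$.

Iterate, starting from the identity map, which is a $(2,2,\frac13,4)$-code. After $j$ rounds the parameters satisfy

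$$n_j=2^{2^j},\qquad Km_j\le(2K)^{2^j},\qquad s_j\le4\prod_{l<j}(Km_l)^5\le4(2K)^{5\cdot2^j}.$$

Both $m_j$ and $s_j$ are therefore $n_j^{O(1)}$. Take the first $j$ with $n_j\ge n$, so that $n_j\le n^2$. Apply Lemma 1 once more, and then Lemma 2 with $\tau=\lceil\log\eta/\log\xi\rceil$. Finally, set all but $n$ input coordinates to zero. ∎

### A.4 Proof of Lemma 3

There are $(n/\eta)^{O(1)}$ functions, so it suffices to bound the cost of each. The first two have cost at most $2^{T+1}$, and Proposition 1 covers the third.

If $u\ne0$, some row $a$ of $H$ satisfies $a\cdot Z=1$ whenever $HZ=u$. Let $b_i\in\{0,1\}$ be the parity of $\sum_{j\le i}a_jZ_j$, with $b_0=0$. Then

$$e_{H,u}(\|Z\|_1-1)=e_{H,u}\sum_{i=1}^n(Z_i+b_{i-1}-b_i).$$

Each summand is a nonnegative function of the two parities $Z_i$ and $b_{i-1}$. The cost is thus at most $4n2^T$. ∎

### A.5 Proof of Lemma 4

Let $x^S$ minimize $x^\top Qx+\alpha^\top x$ over vectors supported on $S$, and let $g^S:=2Qx^S+\alpha$. For $\|\alpha\|_\infty\le1$,

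$$x_i^S=0\ \ (i\notin S),\qquad g_i^S=0\ \ (i\in S),\qquad\|x^S\|_2\le\kappa\sqrt n/2\le R,\qquad\|g^S\|_2\le R.\tag{4}$$

*Part 1.* Let $S$ be the support of $v$. Expanding around $x^S$ gives

$$x^\top Qx+\alpha^\top x\ge f_S(\alpha,0)+\sum_{i\notin S}\big(g_i^Sx_i+x_i^2/\kappa\big).$$

On $\mathcal K_0$ we have $t\ge x^\top Qx+\kappa^{-1}\sum_{i\notin S}(x_i^2/z_i-x_i^2)$. Hence

$$t+\alpha^\top x-f_S(\alpha,0)\ge\sum_{i\notin S}\Big(g_i^Sx_i+\frac{x_i^2}{\kappa z_i}\Big)\ge-\frac{\kappa R^2}4\sum_{i\notin S}z_i.$$

Add $\beta^\top z\ge\beta^\top v-Bd_v$, and use $f_S\ge h_{\mathcal P}$ and $\kappa R^2/4+B\le L$.

*Part 2.* Let $b:=\sum_i\min\{\beta_i,0\}$. Then $\beta^\top z\ge\bar\beta^\top z+b$ on $[0,1]^n$. Since $f_S(\alpha,0)\ge-\kappa n/4$, an optimal support for $\bar\beta$ contains no index with $\bar\beta_i=B$. It remains optimal after we add all indices with $\bar\beta_i=0$. The inequality is tight at the resulting support, so $h_{\mathcal P}(\alpha,\beta)=h_{\mathcal P}(\alpha,\bar\beta)+b$. Both claims follow. ∎

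### A.6 Proof of Theorem 4

Let $\mathcal K$ be the intersection of the $\epsilon$-relaxation with $\mathcal K_0$, and put $\eta:=\epsilon/(2(L+\epsilon))$. For $J\subseteq[n]$ and $y\in\{0,1\}^J$, let

$$\mathcal L_{J,y}:=\mathcal L_\eta(\mathcal K\cap\{z_J=y\}).$$

Let $\mathcal R$ consist of all $p\in\mathcal K_0$ such that $(1,p)\in\sum_y\widehat{\mathcal L}_{J,y}$ for every $J$ with $|J|<N$. By Theorem 3, $\mathcal R$ contains $\mathcal P$ and has the stated size.

Fix an objective with $|\mathcal N_{2n\epsilon}|\le N$. Some set $J$ of fewer than $N$ coordinates distinguishes the members of $\mathcal N_{2n\epsilon}$: add coordinates one at a time, each separating a pair not yet separated. Fix $y\in\{0,1\}^J$. Let $v$ be the member of $\mathcal N_{2n\epsilon}$ with $v_J=y$ if there is one, and any binary vector with $v_J=y$ otherwise. Then

$$\ell-2\epsilon\,d_v+2n\epsilon\,\|z_J-y\|_1\ge0\quad\text{on }\mathcal P.$$

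Indeed, this is clear if $z=v$ or $z_J\ne y$. In the remaining case $z\notin\mathcal N_{2n\epsilon}$, so $\ell>2n\epsilon$.

The left side is an objective of the form (1) plus a constant, so it is at least $-\epsilon$ on $\mathcal K$. Together with Lemma 4, this gives (2) on $\mathcal K\cap\{z_J=y\}$. By Theorem 3, $\ell\ge\frac\epsilon2d_v$ on $\mathcal L_{J,y}$. Summing over $y$ gives $\ell\ge0$ on $\mathcal R$.

If $\ell(p)=0$, every piece of $p$ contributes zero. A piece of positive weight is, after normalization, a point of $\mathcal K_0$ with $z=v$, and so it lies in $\mathcal P$. A piece of weight zero is a recession direction $(t,0,0)$ of $\mathcal K_0$, and so it vanishes. Thus $p\in\operatorname{conv}(\mathcal P)$. ∎

### A.7 Proof of Proposition 2

Suppose that sets $A_j\subseteq\mathbb R$, $j\in J$, depend only on $\alpha_{J^c}$ and have Lebesgue measure at most $a$. Integrating out one coordinate at a time gives

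$$\mathbb P(\alpha_j\in A_j\ \ \forall j\in J)\le(\phi a)^{|J|}.\tag{5}$$

All events below are semialgebraic, hence measurable, and are intersected with $\{\|\alpha\|_\infty\le1\}$. In Steps 1–3, fix $\beta\ge0$ and $\gamma\in(0,1]$, and write $h(\alpha):=h_{\mathcal P}(\alpha,\beta)$.

**Step 1: many separate ties are unlikely.** Let $E_1(J,\gamma')$ be the event that the sets $S\cap J$, for $S\in\mathcal N_{\gamma'}$, include $\emptyset$ and all singletons of $J$. We claim that

$$\mathbb P(E_1(J,\gamma'))\le\big(6\phi\sqrt{\kappa\gamma'}\big)^{|J|}.\tag{6}$$

Put $V_0:=\min\{f_S:S\cap J=\emptyset\}$ and $V_j:=\min\{f_S:S\cap J=\{j\}\}$. Given $\alpha_{J^c}$, the value $V_0$ is constant and $V_j$ depends only on $\alpha_j$. Since $(Q_{SS}^{-1})_{jj}\ge1/\kappa$, the function $V_j+\alpha_j^2/(4\kappa)$ is concave in $\alpha_j$. Hence

$$|V_j(a)-V_j(a')|\ge(a-a')^2/(4\kappa)$$

whenever $a,a'$ lie on the same side of the maximizer of $V_j$. The set where $|V_j-V_0|\le\gamma'$ thus has measure at most $2\sqrt{8\kappa\gamma'}$, and (5) gives (6).

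**Step 2: widely spread solutions are unlikely.** For $0<r\le R$, let $E_2(J,r)$ be the event that $\operatorname{conv}\{x_J^S:S\in\mathcal N_\gamma\}$ contains an axis-parallel cube of side $4r$. We claim that

$$\mathbb P(E_2(J,r))\le\big(2R\phi\gamma/r^2\big)^{|J|}.\tag{7}$$

On this event the hull contains $y+[-r,r]^J$ for one of at most $(2R/r)^{|J|}$ points $y\in2r\mathbb Z^J\cap[-R,R]^J$. Suppose that this holds, with the same $y$, for two vectors $\alpha,\alpha'$ that agree outside $J$. Let $\Delta:=\alpha_J'-\alpha_J$. Each $S\in\mathcal N_\gamma(\alpha,\beta)$ gives $h(\alpha')\le h(\alpha)+\gamma+\Delta^\top x_J^S$. Taking convex combinations,

$$h(\alpha')\le h(\alpha)+\gamma+\Delta^\top y-r\|\Delta\|_1.$$

Adding the same inequality with $\alpha$ and $\alpha'$ exchanged yields $\|\Delta\|_1\le\gamma/r$. So, given $y$ and $\alpha_{J^c}$, each $\alpha_j$ with $j\in J$ is confined to an interval of length $\gamma/r$. Now (5) gives (7).

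**Step 3: many near-optimal supports force one of these events.** Put

$$m:=2(k+1),\qquad m':=4m^2,\qquad N_k:=2^{m+m'},\qquad\rho:=\gamma^{1/(8m)}.$$

Suppose that $|\mathcal N_\gamma|>N_k$. Starting from $\mathcal M_0:=\mathcal N_\gamma$, perform the following step for $l=1,\dots,m$.

If the points $x^S$, $S\in\mathcal M_{l-1}$, have Euclidean diameter at most $\rho$, stop. Otherwise, choose $S,S'\in\mathcal M_{l-1}$ with $\|x^S-x^{S'}\|_2>\rho$. By (4),

$$2\rho^2/\kappa\le(x^S-x^{S'})^\top(g^S-g^{S'})=-(x^S)^\top g^{S'}-(x^{S'})^\top g^S.$$

After possibly exchanging $S$ and $S'$, some index $i$ satisfies $|x_i^Sg_i^{S'}|\ge\rho^2/(\kappa n)$. Both factors are then at least $\rho^2/(\kappa nR)$ in absolute value. Split $\mathcal M_{l-1}$ according to whether a support contains $i$, and let $\mathcal M_l$ be the larger part.

- If its members omit $i$, their solutions lie in the hyperplane $x_i=0$. Put $y^l:=x^S$.
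- If its members contain $i$, their solutions lie in the hyperplane $(2Qx+\alpha)_i=0$, whose normal has length at most $2\kappa$. Put $y^l:=x^{S'}$.

In both cases, $y^l$ is at distance at least $(\rho/R)^2$ from that hyperplane.

*Suppose that the process never stops.* Let $y^{m+1}$ be the solution of any member of $\mathcal M_m$. The simplex with vertices $y^1,\dots,y^{m+1}$ has $m$-dimensional volume at least $(\rho/R)^{2m}/m!$. By the Cauchy–Binet formula, its projection onto some set $J$ of $m$ coordinates keeps at least a fraction $n^{-m/2}$ of this volume. Each facet of the projection has volume at most $(2R)^{m-1}/(m-1)!$. The inradius of a simplex is $m$ times its volume divided by its surface area, so here it is at least

$$\frac{(\rho/R)^{2m}}{n^{m/2}(m+1)(2R)^{m-1}}.$$

Hence $E_2(J,r)$ holds with $r=\rho^{2m}/(n\kappa)^{O_k(1)}$.

*Suppose that the process stops.* The current family has more than $2^{m'}$ members, so there is a set $J$ of $m'$ coordinates on each of which its members disagree. For $j\in J$, some member has $x_j^S=0$, so all members have $|x_j^S|\le\rho$. By (4), zeroing the coordinates in $J'\subseteq S$ gives

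$$f_{S\setminus J'}\le f_S+\kappa\|x_{J'}^S\|_2^2-\sum_{j\in J'}\beta_j.$$

Taking a member $S\ni j$ and $J'=\{j\}$ shows that $\beta_j\le\gamma+\kappa\rho^2\le2\kappa\rho^2$ for each $j\in J$. Next, take any member $S$ and put $S_0:=S\setminus J$. Then

$$f_{S_0}\le h+\gamma+m'\kappa\rho^2\qquad\text{and}\qquad f_{S_0\cup\{j\}}\le f_{S_0}+\beta_j\quad\forall j\in J.$$

Hence $E_1(J,(m'+3)\kappa\rho^2)$ holds.

A union bound over $J$, with (6) and (7), now gives

$$\mathbb P(|\mathcal N_\gamma|>N_k)\le(n\kappa\phi)^{O_k(1)}\big[(\gamma/\rho^{4m})^m+\rho^{m'}\big]=(n\kappa\phi)^{O_k(1)}\gamma^{k+1}.\tag{8}$$

**Step 4: uniformity over $\Gamma$.** The hyperplanes $\beta_i=0$ and $\beta_i=B$ cut $\Gamma$ into at most $(2n+1)^k$ closed regions, on each of which $\beta\mapsto\bar\beta$ is affine. The image of each region lies in $[0,B]^n$ and has dimension at most $k$. Thus $\{\bar\beta:\beta\in\Gamma\}$ contains an $\ell_1$-net of radius $\gamma$ with at most $(2n+1)^k(3nB/\gamma)^k$ points. If $\|\beta-\beta'\|_1\le\gamma$, then $\mathcal N_\gamma(\alpha,\beta)\subseteq\mathcal N_{2\gamma}(\alpha,\beta')$. Apply (8) with $2\gamma$ at each point of the net. ∎

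### A.8 Proof of Proposition 3

Partition $[-1,1]^n$ into cubes of side $1/\phi$. A *cell* is one such cube paired with a point $\beta\in\phi^{-1}\mathbb Z^n\cap[0,B]^n$. There are $(n\kappa\phi)^{O(n)}$ cells.

Given any nonempty collection of cells, choose one uniformly and draw $\alpha$ uniformly from its cube. This objective is $\phi$-smooth, because each conditional law of $\alpha_i$ is a mixture of uniform laws on intervals of length $1/\phi$. By assumption, some relaxation of size $s$ is exact at one or more points in each of at least half of these cells. Remove those cells and repeat. After $O(n\log(n\kappa\phi))$ rounds, none remain. The intersection $\mathcal K$ of these relaxations with $\mathcal K_0$ is exact at some point of every cell.

For an objective in $\Theta$, the origin has value zero, and every point of $\mathcal K_0$ with nonpositive value satisfies $\|x\|_1\le\kappa n$. So $h_{\mathcal K}$ and $h_{\mathcal P}$ are $2\kappa n$-Lipschitz on $\Theta$ in the maximum norm. The gap on $\Theta$ is therefore at most $4\kappa n/\phi$. Lemma 4 extends this bound to all $\beta$. ∎

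### A.9 Proofs of Theorems 1 and 2

*Theorem 1.* Statement (c) implies (b): take $k=0$, $q=M=1$ and $\delta=\frac12$, and condition on $\beta$. Proposition 3 shows that (b) implies (a).

Assume (a), and let $A:=(2nM/\delta)^{1/q}$. By Markov's inequality, $\|\alpha/A\|_\infty\le1$ with probability at least $1-\delta/2$. The law of $\alpha/A$ is $A\phi$-smooth. Define $\epsilon$ by

$$2n\epsilon=\tfrac\delta2\,(n\kappa A\phi)^{-C_k},$$

and let $\mathcal R$ be given by Theorem 4 with $N=N_k$. It has polynomial size and depends on neither $\mu$ nor $\Gamma$.

By Proposition 2 and Lemma 4, with probability at least $1-\delta$, the set $\mathcal R$ is exact at $(\alpha/A,\beta/A^2)$ for every $\beta\in\Gamma$, and its minimizers lie in $\operatorname{conv}(\mathcal P)$. The map $(t,x,z)\mapsto(A^2t,Ax,z)$ preserves $\mathcal P$. The image of $\mathcal R$ under this map satisfies (c) and the final assertion. ∎

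*Theorem 2.* We may intersect all sets with $[0,1]^n$. Assume (a), and let $\mathcal K$ have error $\epsilon:=\delta/(8n^2\phi)$. If two points of $\mathcal Z$ are within $4n\epsilon$ of the optimum and differ in coordinate $i$, then $\beta_i$ lies in an interval of length $8n\epsilon$ determined by the other coordinates. This is the isolation argument of [4]. Thus, with probability at least $1-\delta$, the optimum $v$ wins by more than $4n\epsilon$.

On this event, $\ell(z):=\beta^\top(z-v)$ satisfies $\ell-4\epsilon d_v\ge0$ on $\mathcal Z$. The linear coefficients of $\ell-4\epsilon d_v$ lie in $[-2,2]$, so $\ell\ge2\epsilon(2d_v-1)$ on $\mathcal K$. Also $\ell\ge-d_v$. By Theorem 3, $\ell\ge0$ on $\mathcal L_\epsilon(\mathcal K)$, which proves (b).

Conversely, a set as in (b) with $\delta=\frac12$ is exact somewhere in every cube of side $1/\phi$ in $[-1,1]^n$. Both optimal values are $n$-Lipschitz in the maximum norm, so its error is at most $2n/\phi$. ∎

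### A.10 Proof of Proposition 4

For $\rho\in(0,1]$, let $G:=\rho\mathbb Z\cap[-R,R]$. In the Stieltjes case put $\tilde Q:=Q$. In the other case, round $F$ entrywise to a matrix $\tilde F$ over $\rho\mathbb Z$ and put $\tilde Q:=Q_0+\tilde F\tilde F^\top$. Define

$$h_G(\alpha,\beta):=\min_{x\in G^n}\ x^\top\tilde Qx+\alpha^\top x+\sum_{i:\,x_i\ne0}\beta_i.$$

For an objective in $\Theta$, rounding an optimal solution toward zero increases its value by at most $\kappa n\rho^2$, by (4). Since $\|F\|_2\le\sqrt\kappa$, replacing $Q$ by $\tilde Q$ changes values on $G^n$ by at most $\rho\operatorname{poly}(n,\kappa)$. So we can choose $1/\rho=\operatorname{poly}(n,\kappa,1/\epsilon)$ with $|h_G-h_{\mathcal P}|\le\epsilon$ on $\Theta$.

We next describe a polytope $\mathcal C$ of polynomial size with $h_{\mathcal C}=h_G$. Its variables are local distributions of a formal random vector $X\in G^n$. We set $x_i=\mathbb E X_i$, $z_i=\mathbb P(X_i\ne0)$ and $t=\mathbb E[X^\top\tilde QX]$, evaluating each term in a local distribution. Point masses give $h_{\mathcal C}\le h_G$.

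*Stieltjes case.* Use a distribution for each $X_i$ and a coupling of these distributions for each pair $(X_i,X_j)$. Generate all the $X_i$ from one uniform variable through their quantile functions. This joint law has the given marginals and, by the rearrangement inequality, maximizes every $\mathbb E[X_iX_j]$. Since $Q_{ij}\le0$ for $i\ne j$, passing to it does not increase the objective. Hence $h_{\mathcal C}\ge h_G$.

*Treewidth case.* Take a rooted binary tree decomposition of the support graph of $Q_0$ with $O(n)$ bags, and assign each index to one bag containing it. Let $Y_b$ be the sum of $X_i\tilde F_{i,\cdot}$ over the indices assigned to bag $b$ or its descendants. It takes polynomially many values, and

$$X^\top\tilde QX=X^\top Q_0X+\|Y_{\rm root}\|^2.$$

Add to bag $b$ the variable $Y_b$ and the $Y$-variables of its children. For each bag, use a distribution on the configurations that satisfy the recursion defining $Y_b$, and require adjacent bags to agree on their shared variables. Consistent distributions on a tree decomposition extend to a joint law, by sampling from the root downward. Hence again $h_{\mathcal C}\ge h_G$.

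Finally, let $\mathcal K$ consist of all $p=(t,x,z)$ with $z\in[0,1]^n$ such that some $p'\in\mathcal C$ satisfies

$$t'-t+\|x'-x\|_1+B\sum_i\max\{z_i'-z_i,0\}\le\epsilon.$$

The left side is the maximum, over objectives in $\Theta$, of the value of $p'$ minus that of $p$. For $p\in\mathcal P$, the minimax theorem bounds its minimum over $\mathcal C$ by $\max_\Theta(h_{\mathcal C}-h_{\mathcal P})\le\epsilon$. Thus $\mathcal P\subseteq\mathcal K$. Moreover, $h_{\mathcal K}\ge h_{\mathcal C}-\epsilon\ge h_{\mathcal P}-2\epsilon$ on $\Theta$. By Lemma 4, $\mathcal K$ is a $2\epsilon$-relaxation. ∎

### A.11 Proof of Proposition 5

We use the theorem of Lee, Raghavendra and Steurer [18] that $\mathrm{COR}_m:=\operatorname{conv}\{yy^\top:y\in\{0,1\}^m\}$ has size $2^{\Omega(m^{2/13})}$.

Adapting [12], form a graph whose $n=4\binom m2$ vertices are the $0/1$ assignments to pairs of indices in $[m]$. Two vertices are adjacent if their assignments conflict. The stable sets of cardinality $\binom m2$ are the sets $S_y$ of assignments agreeing with some $y\in\{0,1\}^m$. A fixed linear map sends the indicator vector of $S_y$ to $yy^\top$. Let $A$ be the adjacency matrix, and put $\zeta:=2^{-n}$ and $Q:=I+\zeta A$, for $m$ large.

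*Approximability.* The perspective relaxation for $(1-\zeta n)I$ is a $\zeta n^2$-relaxation of $\mathcal P$. For $\epsilon<\zeta n^2$, use the exact disjunctive formulation [9] over all $2^n\le n^2/\epsilon$ supports. So (a) holds.

*A hard face.* For $a\in[\frac12,1]^n$, let $\beta^a:=(a_i^2/4)_i$. If $S$ is stable, then $f_S(a,\beta^a)=0$. Otherwise, the Neumann series for $Q_{SS}^{-1}$ gives

$$f_S(a,\beta^a)\ge\tfrac14\big(\zeta/2-2\zeta^2n^3\big)>0.$$

So the optimal supports for $(a,\beta^a)$ are exactly the stable sets.

*Part 1.* For some $a$, the relaxation $\mathcal K$ satisfies $h_{\mathcal K}(a,\cdot)=h_{\mathcal P}(a,\cdot)$ near $\beta^a$. The $z$-part of any minimizer over $\mathcal K$ at $(a,\beta^a)$ is a supergradient of this function, so it lies in the stable set polytope. Every stable set occurs, because $\mathcal K\supseteq\mathcal P$. Hence the stable set polytope, and therefore $\mathrm{COR}_m$, is a linear image of an affine section of $\mathcal K$. (With the graphs of Pelleriti and Pokutta [24], whose stable set polytopes have size $2^{\Omega(n)}$, this argument gives $2^{\Omega(n)}$.)

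*Part 2.* Draw $y\in\{0,1\}^m$ and $a\in[\frac12,1]^n$ uniformly and independently. Put $\alpha_i=a_i$ for $i\in S_y$ and $\alpha_i=a_i/4$ otherwise. The law $\mu'$ of $\alpha$ is a mixture of product measures with marginal densities at most $8$, so it is $8$-smooth.

For $\beta=\frac1{32}\mathbf 1$ and the identity matrix, the support $S_y$ wins by at least $\frac1{64}$. It therefore also wins for $Q$, and the unique minimizer is

$$p_{a,y}:=\big(\tfrac14\|a_{S_y}\|^2,\ -\tfrac12a\circ\mathbf 1_{S_y},\ \mathbf 1_{S_y}\big).$$

By coercivity, a closed convex set $\mathcal I\subseteq\operatorname{conv}(\mathcal P)$ that is exact at this objective contains $p_{a,y}$. By Fubini's theorem, there is one $a$ such that $\mathcal I$ contains $p_{a,y}$ for at least $2^{m-1}$ vectors $y$.

Intersect $\mathcal I$ with the hyperplanes $t+a^\top x+(\beta^a)^\top z=0$ and $\mathbf 1^\top z=\binom m2$. The image of this section lies in $\mathrm{COR}_m$ and contains $yy^\top$ for all those $y$. By the Sauer–Shelah lemma (see [1]), any $2^{m-1}$ binary vectors take all patterns on some $\lfloor m/2\rfloor$ coordinates. Projecting onto these coordinates gives exactly $\mathrm{COR}_{\lfloor m/2\rfloor}$. Since $m=\Theta(\sqrt n)$, both bounds follow. ∎
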